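# Dropping the Balancing Term Can Square the Iteration Complexity of Asymmetric Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the balancing term can always be removed from gradient descent for asymmetric matrix completion without loss of speed. Recent theory and experiments suggest that it can, since spectral initialization is exactly balanced and gradient flow preserves balance. We show that it cannot. Consider a tall $d_1\times d_2$ matrix of rank two with flat singular vectors and condition number $\kappa$, sampled at rate $p$. In a parameter range that includes polylogarithmically many observations per row, vanilla gradient descent needs $\Omega(\kappa^2/(pd_2)^2)$ iterations. This holds for every constant or decreasing step size bounded away from the stability limit. From the same data and starting point, the balanced method reaches accuracy $\varepsilon$ in $O(\kappa\log(d_1/\varepsilon))$ iterations. The gap can be as large as $\kappa^{2-o(1)}$ against $\kappa^{1+o(1)}$, and it is caused by discretization. We also prove that a geometric warm-up of the step size closes the gap without any regularizer.

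## I. Introduction

In matrix completion, a low-rank matrix $M_\star\in\mathbb R^{d_1\times d_2}$ must be reconstructed from its entries on a random set $\Omega$ of density $p$. Let $\mathcal P_\Omega$ set all other entries to zero. The factorized approach minimizes

$$f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M_\star)\|_{\rm F}^2. \tag{1}$$

This loss does not determine the relative scale of the two factors. A standard remedy is to penalize the imbalance $B=X^\top X-Y^\top Y$:

$$f_\lambda(X,Y)=f(X,Y)+\frac\lambda8\|B\|_{\rm F}^2. \tag{2}$$

Gradient descent on $f_0=f$ is called vanilla gradient descent (VGD). Gradient descent on $f_1$ is called balancing gradient descent (BGD).

### A. Motivations

Zhang, Chen, Li, Pang and Gong [1] show that spectrally initialized VGD with a small step $s$ contracts at rate $1-s\sigma_{\min}/100$. For $d_1\ge d_2$ and bounded rank and incoherence, they require $pd_2\gtrsim\kappa^{16}(d_1/d_2)\log d_1$. They also observe nearly identical convergence curves for VGD and BGD. The strongest natural improvement of their result would say that VGD, with a well-chosen step size, is essentially as fast as BGD whenever BGD converges quickly.

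Gradient flow supports this statement, because it conserves $B$ and starts from $B_0=0$. The discrete iteration instead satisfies

$$B_{k+1}=B_k+s^2\big(\nabla_Xf^\top\nabla_Xf-\nabla_Yf^\top\nabla_Yf\big).$$

Informally, the last term matters for the following reason. Let $\sigma_{\max}=1$ and $n=pd_2$. With few samples, spectral initialization overestimates the weak component, and the corresponding column of $X_0$ is mostly noise. While VGD shrinks this component, it accumulates an imbalance of order $s/n^2$. The noisy column therefore stops shrinking at squared length of order $s/n^2$, while its partner in $Y$ collapses.

Turning a column of squared length $q^2$ toward a signal of strength $1/\kappa$ takes about $\kappa^2q^2/s$ iterations. The step size cancels, leaving $\kappa^2/n^2$.

### B. Contributions

1. We prove a lower bound of $\Omega(\kappa^2/(pd_2)^2)$ iterations for VGD. The targets have the best possible incoherence, the rank is specified exactly, and the initialization is that of [1]. The bound holds simultaneously for all non-increasing schedules in the stated range, so tuning on the data does not help.
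2. On the same instances, we prove that BGD needs only $O(\kappa\log(d_1/\varepsilon))$ iterations, although its initial left subspace almost entirely misses the weak singular vector.
3. We prove the same upper bound for VGD with a geometric warm-up. Thus the monotonicity assumption in the lower bound cannot be removed.

### C. Related Work

Chen, Liu and Li [2] analyze BGD for rectangular completion, following the positive semidefinite analysis of Ma, Wang, Chi and Chen [3]. The conservation law for gradient flow appears in Du, Hu and Lee [4]. Convergence without balancing is proved for matrix sensing in [5], [6], for completion in [1], and locally for general losses by Cui and Xu [7]. Reference [6] also observes that the final imbalance is proportional to the step size. These works bound the imbalance from above.

It is known that an imbalance, once present, affects the rate. The closest result is due to Xiong, Ding and Du [8], who show in matrix sensing that the rate depends on the scale of a deliberately imbalanced initialization. In our examples the initial imbalance is zero and the algorithm creates it. This contrasts with [9], [10], where finite steps reduce an existing imbalance. Our identity (21) is a vector form of the scalar imbalance identity in [10].

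Cai, Lu and You [11] show that ordinary spectral initialization can need an extra factor $\kappa^2$ in the sampling rate to be accurate. Their lower bound concerns the starting point and does not compare the algorithms run from it. They and Hariri [12] obtain near-optimal and optimal sample sizes, respectively, with different algorithms. We use the known fact that the right singular subspace of a tall matrix is easier to estimate than the left one [13], [14].

Warm-up is shown to be beneficial in [15], [16] when the curvature decreases with the loss. In our examples the full step size is already stable at initialization.

To our knowledge, no earlier result separates the iteration complexities of VGD and BGD from spectral initialization.

### D. Organization

Section II specifies the algorithms. Section III states the theorem and outlines its proof, and Section IV concludes. The appendices contain the full proof.

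## II. Algorithms

All methods considered here have the following form.

> **Algorithm 1.** Input: $\lambda\in\{0,1\}$ and step sizes $s_0,s_1,\dots$
>
> **Initialization:** compute the rank-two truncated SVD $U_0\Sigma_0V_0^\top$ of $M_0=p^{-1}\mathcal P_\Omega(M_\star)$. Set $X_0=U_0\Sigma_0^{1/2}$ and $Y_0=V_0\Sigma_0^{1/2}$.
>
> **For** $k=0,1,\dots$:
> $$X_{k+1}=X_k-s_k\big[p^{-1}\mathcal P_\Omega(X_kY_k^\top-M_\star)Y_k+\tfrac\lambda2X_kB_k\big],$$
> $$Y_{k+1}=Y_k-s_k\big[p^{-1}\mathcal P_\Omega(X_kY_k^\top-M_\star)^\top X_k-\tfrac\lambda2Y_kB_k\big].$$

With $\lambda=0$ and constant steps, this is the algorithm of [1]. With $\lambda=1$, it is the balanced method against which [1] compares.

## III. Lower Bound and Convergence Guarantees

**Assumption 1 (Bernoulli sampling).** Each entry belongs to $\Omega$ independently with probability $p\le1/2$.

**Assumption 2 (Flat singular vectors).** The target is $M_\star=u_1v_1^\top+\kappa^{-1}u_2v_2^\top$, where $u_1\perp u_2$ have entries $\pm d_1^{-1/2}$ and $v_1\perp v_2$ have entries $\pm d_2^{-1/2}$.

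Thus $\sigma_{\max}=1$, $\sigma_{\min}=1/\kappa$, and the incoherence parameter is $\mu=1$. The signs are otherwise arbitrary.

**Theorem 1.** *Fix $\alpha,\gamma\in(0,1/2)$. There are constants $c_0,c,C,D>0$, depending only on $\alpha$ and $\gamma$, with the following property. Suppose that Assumptions 1 and 2 hold, that $d_1\ge D$, and that*

$$d_2\le d_1^{1-\alpha},\qquad \log^4d_1\le pd_2\le\kappa\le d_1^{c_0}. \tag{3}$$

*Then, with probability at least $1-d_1^{-2}$, all of the following hold.*

*(a) For every schedule $1-\gamma\ge s_0\ge s_1\ge\dots>0$, VGD satisfies*

$$\|X_kY_k^\top-M_\star\|_{\rm op}\ge0.9\,\sigma_{\min}\qquad\text{for all }k\le\frac{c\kappa^2}{(pd_2)^2}. \tag{4}$$

*If $s_k\equiv s$, then also $\|B_k\|_{\rm op}\ge cs/(pd_2)^2$ for every such $k\ge\kappa/(10s)$.*

*(b) BGD with $s_k\equiv1/4$ satisfies, for every $\varepsilon\in(0,1)$,*

$$\|X_kY_k^\top-M_\star\|_{\rm F}\le\varepsilon\qquad\text{for all }k\ge C\kappa\log(d_1/\varepsilon). \tag{5}$$

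*(c) VGD with $s_k=\min\{1/4,\ \kappa^{-1}(1+\kappa^{-1})^k\}$ also satisfies (5).*

The best rank-one approximation already has error $\sigma_{\min}$, so (4) says that VGD has made little progress on the second component. We record four consequences.

1. **A quadratic separation.** Take $pd_2=\log^4d_1$ and $\kappa=d_1^{c_0}$. Reaching error $\sigma_{\min}/2$ takes at least $\kappa^{2-o(1)}$ iterations in (a), and at most $\kappa^{1+o(1)}$ in (b) and (c). The aspect ratio can be an arbitrarily small fixed power of $d_1$.

2. **A limit on extending [1].** Our instances lie outside the sampling regime of [1], so there is no contradiction. If its contraction rate held here, VGD would reach error $\sigma_{\min}/2$ in $O(\kappa\log\kappa/s)$ iterations. For $s\le1-\gamma$, (4) then forces $s\lesssim(pd_2)^2\log\kappa/\kappa$. BGD has no such restriction.

3. **Square matrices.** Appending zero columns to $M_\star$ only appends zero rows to every $Y_k$. The separation therefore also holds for $d\times d$ matrices with $\mu\le2d^\alpha$.

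4. **Larger steps.** For a constant step $s\ge1+\gamma$, every exact factorization of $M_\star$ is a linearly unstable fixed point of VGD (Appendix A-C).

### A. Proof Roadmap

**Reduced model.** Split the columns into two classes according to the sign of $v_{1j}v_{2j}$. Since the matrix is tall, the rows of $Y_k$ within a class almost coincide up to sign. A row of $X_k$ then depends essentially only on its signs and its number of observations in each class. This gives a deterministic model, in which the imbalance is nonnegative and can be bounded from below. We prove the three behaviors in this model first.

**Mathematical induction.** We then show that the true iterates follow the model row by row. Errors are amplified by at most a power of $\kappa$, even during the long plateau of VGD. Expansion of the sampling graph converts Euclidean error bounds into row-wise bounds.

## IV. Conclusion

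The balancing term vanishes along gradient flow from spectral initialization, yet removing it can essentially square the number of iterations. Smaller constant steps do not repair the loss, whereas a warm-up does.

The theorem is asymptotic, and the exponent $c_0$ is small. We do not prove a matching upper bound for constant-step VGD. Whether the separation occurs for square matrices of bounded incoherence also remains open.

## Appendix A. Proof of Theorem 1

Put

$$n=pd_2,\quad\sigma=1/\kappa,\quad\tau=n^{-1/2},\quad\delta=12\sqrt{\log d_1/n},\quad t_k=\sum_{l<k}s_l.$$

Asymptotic notation refers to $d_1\to\infty$ and is uniform over (3) and over the schedules. We have $\sigma\le\tau^2$, $\tau\le\delta$, $\delta^2=o(\tau)$ and $\delta\log\kappa=o(1)$.

Constants $c,C$ may change between occurrences. They depend on $\alpha,\gamma$ but **not on $c_0$**. The symbol $\xi$ denotes a bound of the form $\kappa^Cd_1^{-\alpha/2}$, and we set $\vartheta=d_1^{-\alpha/4}$. Only finitely many exponents $C$ occur. We choose $c_0$ last, so that $\xi\le\vartheta\le\kappa^{-C}$ for all of them.

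We work on the event (E1)–(E6) of Lemma 7 in Appendix B, which does not depend on the schedule. Lemmas 1–6 are proved in Appendix C.

Algorithm 1 commutes with sign changes of rows and columns. We may therefore assume

$$\sqrt{d_1d_2}\,[M_\star]_{ij}=m_{ij}:=1+\sigma a_ib_j,$$

where $a$ and $b$ are sign vectors with zero sum.

Write $F=(X,Y)$, and rescale its rows as $x_i=\sqrt{d_1}X_{i,\cdot}$ and $y_j=\sqrt{d_2}Y_{j,\cdot}$. For a family indexed by rows or by columns, $\|\cdot\|$ denotes the root mean square. Then $\|F\|^2=\|x\|^2+\|y\|^2$ is the squared Frobenius norm. Let $\|F\|_\infty$ be the largest of the Euclidean lengths $|x_i|,|y_j|$.

Write $i\sim j$ for $(i,j)\in\Omega$, and let $N(J)$ be the set of rows adjacent to a set $J$ of columns. With $R_{ij}=x_i\cdot y_j-m_{ij}$, the gradient is

$$(\nabla f_\lambda)_i=\frac1n\sum_{j\sim i}R_{ij}y_j+\frac\lambda2Bx_i,\qquad(\nabla f_\lambda)_j=\frac1{pd_1}\sum_{i\sim j}R_{ij}x_i-\frac\lambda2By_j. \tag{6}$$

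### A. The Reduced Model

Let $N_i^\pm$ count the observations in row $i$ with $b_j=\pm1$. Let $w_i^\pm$ be $2N_i^\pm/n$, clipped to $[1-\delta,1+\delta]$. The *type* of row $i$ is $\omega_i=(a_i,w_i^+,w_i^-)$. There are at most $2n^2$ types.

Let $\pi$ be the law of the type of a uniformly random row under random sampling. For functions of the type, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Define

$$h=\frac{w^++w^-}2,\qquad g=\frac{w^+-w^-}2,\qquad H=\begin{pmatrix}h&g\\g&h\end{pmatrix},\qquad m=\binom1{\sigma a}.$$

The sign $a$ is independent of $H$, and $\|H-I\|_{\rm op}\le\delta$. Moreover,

$$\|h-1\|\le C\tau,\qquad\|g\|\asymp\tau,\qquad\min_{t\in\mathbb R}\|(h-1-t)g\|\ge c\tau^2. \tag{7}$$

The upper bounds follow from the binomial variance. For the lower bounds, the Berry–Esseen theorem gives probability at least $c$ to the event $w^+-1\in[3\tau,4\tau]$, $w^--1\in[0,\tau]$, and also to its reflection about $(1,1)$. On both events $|g|\ge\tau$. On the first $h-1\ge\tau$, and on the second $h-1\le-\tau$.

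The reduced state consists of two functions $x_1,x_2$ of the type and two scalars $z_1,z_2$. In this model, subscripts $\nu\in\{1,2\}$ index the two components. Put

$$Z={\rm diag}(z_1,z_2),\qquad e=Zx-m,\qquad\rho=He,\qquad\beta_\nu=\|x_\nu\|^2-z_\nu^2,$$

$$\mathcal L=\tfrac12\mathbb E[e^\top He]+\tfrac\lambda8(\beta_1^2+\beta_2^2).$$

The reduced iteration is gradient descent on $\mathcal L$:

$$x_\nu^+=x_\nu-s\big(z_\nu\rho_\nu+\tfrac\lambda2\beta_\nu x_\nu\big),\qquad z_\nu^+=z_\nu-s\big(\langle\rho_\nu,x_\nu\rangle-\tfrac\lambda2\beta_\nu z_\nu\big). \tag{8}$$

It starts from

$$\tau_\nu=\|(Hm)_\nu\|,\qquad z_\nu=\sqrt{\tau_\nu},\qquad x_\nu=(Hm)_\nu/\sqrt{\tau_\nu}. \tag{9}$$

By (7), $\tau_1=1+O(\tau)$ and $\tau_2\asymp\tau$. Initially $\beta_\nu=0$ and $e=(H-I)m$, so $\mathcal L_0\le C\tau^2$.

The map $(a,g)\mapsto(-a,-g)$ preserves $\pi$. By induction, $x_1,\rho_1$ are even under this map and $x_2,\rho_2$ are odd. Hence

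$$\langle x_1,x_2\rangle=\langle x_1,a\rangle=\langle\rho_1,x_2\rangle=\langle\rho_2,x_1\rangle=0. \tag{10}$$

Write $q=\|x_2\|$ and $S=q^2+z_2^2$. Cases (a)–(c) refer to Theorem 1.

**Lemma 1.** *In all three cases and for all $k$,*

$$\mathcal L_{k+1}\le\mathcal L_k-cs_k\|\nabla\mathcal L_k\|^2,\qquad|z_1-1|+\|x_1-1\|+S\le C\tau, \tag{11}$$

$$\sqrt{\mathcal L_k}\le C\Big(\sigma+\frac1{\tau^{-1}+t_k}\Big). \tag{12}$$

Summing (12) gives

$$\sum_{l<k}s_l\sqrt{\mathcal L_l}\le C\big(\sigma t_k+\log(1+t_k)\big),\qquad\sum_{l<k}s_l\mathcal L_l\le C(\sigma^2t_k+\tau). \tag{13}$$

In case (a), let $K=\lfloor c_1\kappa^2/n^2\rfloor$ for a small constant $c_1\le1/10$. Let $k_1$ be the first index with $t_k\ge\kappa/10$, or infinity if there is none. In cases (b) and (c), let $K=\lfloor\kappa^2\rfloor$.

**Lemma 2.** *In case (a), $q\ge\kappa^{-C}$ and $|\langle a,x_2\rangle|\le q/3$ for all $k\le K$. If $k_1\le K$, then for $k_1\le k\le K$,*

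$$q^2\ge\beta_2\ge cs_{k_1}/n^2,\qquad\mathcal L_k\le C\sigma^2,\qquad\sum_{k_1\le l<K}s_l\|\nabla\mathcal L_l\|\le1.$$

**Lemma 3.** *In cases (b) and (c), $\sum_{k\ge0}s_k\sqrt{\mathcal L_k}\le C\log\kappa$. The state converges to a limit with $e=0$, $z_1=1+o(1)$ and $z_2^2=(1+o(1))\sigma$. For $t_k\ge4\kappa$, its distance from the limit is at most $Ce^{-c\sigma t_k}$.*

Lift the $k$-th reduced state to a pair of factors $\bar F_k$ by setting

$$\bar x_i=x(\omega_i),\qquad\bar y_j=(z_1,b_jz_2).$$

**Lemma 4.** *For a suitable choice of signs in the SVD, $\|F_0-\bar F_0\|_\infty\le\xi$. For $k\le K$, we have $\|\bar F_k\|_\infty\le\kappa^C$, the imbalance of $\bar F_k$ is ${\rm diag}(\beta_1,\beta_2)+O(\xi)$, and*

$$\|\bar F_k-s_k\nabla f_\lambda(\bar F_k)-\bar F_{k+1}\|_\infty\le\xi.$$

**Lemma 5.** *There are $\chi_k\ge0$ with $\sum_{k<K}\chi_k\le C\log\kappa$ such that*

$$\|I-s_k\nabla^2f_\lambda(F)\|_{\rm op}\le1+\chi_k$$

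*whenever $k<K$ and $\|F-\bar F_k\|_\infty\le\vartheta$.*

**Lemma 6.** *In cases (b) and (c), let $\bar F_\infty$ be the lift of the limit. On the ball $\mathcal B=\{F:\|F-\bar F_\infty\|_\infty\le\kappa^{-3}\}$,*

$$\nabla^2f_\lambda\preceq5I,\qquad c\sigma f_\lambda\le\|\nabla f_\lambda\|^2\le Cf_\lambda,\qquad\|XY^\top-M_\star\|_{\rm F}^2\le Cf_\lambda.$$

### B. Inductive Step for the True Iterates

Let $D_k=F_k-\bar F_k$. We claim that

$$\|D_k\|_\infty\le\xi\qquad(k\le K). \tag{14}$$

Lemma 4 gives the case $k=0$. Fix $k\le K$ and assume $\|D_l\|_\infty\le\vartheta$ for $l<k$. Since $\xi\le\vartheta$, it suffices to derive (14) with an exponent independent of $k$.

For $l<k$, integrate the Hessian along the segment from $\bar F_l$ to $F_l$. Lemmas 4 and 5 give

$$D_{l+1}=T_lD_l+E_l,\qquad\|T_l\|_{\rm op}\le1+\chi_l,\qquad\|E_l\|_\infty\le\xi, \tag{15}$$

where $T_l$ is the average of $I-s_l\nabla^2f_\lambda$ on the segment. Since $\prod_l(1+\chi_l)\le\kappa^C$ and $K\le\kappa^2$, we obtain $\|D_l\|\le\xi$ for $l\le k$.

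For a column $j$, set $\psi_j^2=\sum_{l\le k}|(D_l)_j|^2$. Then $\|\psi\|\le\xi$.

Fix a set $J$ of columns, and let $\Pi$ retain the coordinates in $J$ and $N(J)$. The degree bounds of Lemma 7 give $|N(J)|/d_1\le2n|J|/d_2$. Also, $\|\Pi T_l\Pi\|_{\rm op}\le1+\chi_l$. The remaining term $\Pi T_l(I-\Pi)D_l$ has two parts.

- The Hessian of $f$ couples distinct indices only along observed entries. It contributes nothing at $j\in J$, and at most $\kappa^Cn^{-1}\sum_{j\sim i,\,j\notin J}\psi_j$ at $i\in N(J)$.
- The Hessian of the penalty couples distinct indices only through the variation of $B$, which is $O(\|D_l\|)$. It contributes at most $\xi$ at each index.

Apply $\Pi$ to (15), unroll the recursion, square, and sum over time. Cauchy–Schwarz and the identity $d_2/(nd_1)=1/(pd_1)$ yield

$$\sum_{j\in J}\psi_j^2\le|J|\xi^2+\frac{\kappa^C}{pd_1}\sum_{i\in N(J)}\ \sum_{j\sim i,\,j\notin J}\psi_j^2.$$

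Lemma 8 now gives $\max_j\psi_j\le\xi$.

Finally, project (15) onto a single row $i$. This gives $|(D_{l+1})_i|\le(1+\chi_l)|(D_l)_i|+\xi$, so $|(D_k)_i|\le\xi$. The claim (14) follows.

### C. Proof of Part (a)

Let $k\le K$, and let $P_X$ project onto the column space of $X_k$. By (14) and (E2), the inner products among $u_2$ and the columns of $X_k$ agree up to $\xi$ with those among $a,x_1,x_2$. Lemma 2 and (10) therefore give $|P_Xu_2|\le1/3+o(1)$. Hence

$$\|X_kY_k^\top-M_\star\|_{\rm op}\ge|(I-P_X)M_\star v_2|=\sigma|(I-P_X)u_2|\ge0.9\sigma.$$

Suppose that $s_k\equiv s$ and $\kappa/(10s)\le k\le K$. Then $k\ge k_1$ and $s\ge\sigma$, so $[B_k]_{22}=\beta_2+O(\xi)\ge cs/n^2$. This proves (a).

We also verify the remark on larger steps. At an exact factorization, take $\dot X=u_1v_1^\top Y$, $\dot Y=v_1u_1^\top X$ and $L=\dot XY^\top+X\dot Y^\top$. Then

$$u_1^\top Lv_1=\|\dot F\|^2=|Y^\top v_1|^2+|X^\top u_1|^2\ge2.$$

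By (E6), the Hessian form in this direction is at least $(1-o(1))\|L\|_{\rm F}^2\ge(2-o(1))\|\dot F\|^2$. For $s\ge1+\gamma$, the Jacobian of VGD thus has an eigenvalue below $-1$.

### D. Proof of Parts (b) and (c)

Both schedules equal $1/4$ after $2\kappa\log\kappa$ iterations. By (E1) and Lemma 3, for $t_k\ge4\kappa$,

$$\|\bar F_k-\bar F_\infty\|_\infty\le Cd_1^3e^{-c\sigma t_k}.$$

Take $k_2=\lceil C\kappa\log d_1\rceil\le K/2$ with $C$ large. By (14), $\|F_k-\bar F_\infty\|_\infty\le\kappa^{-3}/2$ for $k_2\le k\le K$. Lemma 6 and the descent inequality give

$$f_\lambda(F_{k+1})\le(1-c\sigma)f_\lambda(F_k)\qquad(k_2\le k<K). \tag{16}$$

Since $f_\lambda(F_{k_2})\le1$ and $\kappa\ge\log^4d_1$, we get $f_\lambda(F_K)\le e^{-c\kappa}\le d_1^{-20}$.

A step from a point of $\mathcal B$ has $\|\cdot\|_\infty$-length at most $C\sqrt{d_1f_\lambda}$. As long as (16) continues to hold, the total movement after iteration $K$ is therefore at most $C\kappa d_1^{-9}<\kappa^{-3}/2$. By induction, all later iterates stay in $\mathcal B$ and satisfy (16). The last inequality of Lemma 6 gives (5). ∎

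## Appendix B. Auxiliary Lemmas

Write $\|L\|_\Omega^2=p^{-1}\|\mathcal P_\Omega L\|_{\rm F}^2$. Let $U=[u_1,u_2]$ and $V=[v_1,v_2]$, and let $\mathcal T$ be the space of matrices $UA^\top+A'V^\top$. We use two published results.

**Matrix Bernstein inequality** [17]. Let $Z_i$ be independent centered symmetric $d\times d$ matrices with $\|Z_i\|_{\rm op}\le R$ and $\|\sum_i\mathbb EZ_i^2\|_{\rm op}\le v$. Then

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{\rm op}\ge t\Big)\le2d\exp\Big(\frac{-t^2}{2v+2Rt/3}\Big).$$

We apply it to sums of independent positive semidefinite matrices of dimension at most $d_1$. Each summand has norm at most $8/(pd_1)$, and the mean of the sum has norm at most $2$. Since $pd_1\ge nd_1^\alpha$, such a sum is within $\xi$ of its mean with probability at least $1-d_1^{-10}$.

**Tangent-space isometry** [18, Theorem 4.1]. For a fixed rank-two matrix with $\mu=1$ and $d_1\ge d_2$, suppose $pd_2\ge C\log d_1$. With probability at least $1-3d_1^{-10}$,

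$$\big|\|L\|_\Omega^2-\|L\|_{\rm F}^2\big|\le C\sqrt{\frac{\log d_1}{pd_2}}\,\|L\|_{\rm F}^2\qquad\text{for all }L\in\mathcal T.$$

**Lemma 7.** *With probability at least $1-d_1^{-2}$, the following hold.*

*(E1) No count is clipped, and every type that occurs has $\pi(\omega)\ge d_1^{-6}$.*

*(E2) For every function $\varphi$ of the type and every column $j$,*

$$\Big|\frac1{d_1}\sum_i\varphi(\omega_i)-\mathbb E\varphi\Big|+\Big|\frac1{pd_1}\sum_{i\sim j}\varphi(\omega_i)-\mathbb E[w^{b_j}\varphi]\Big|\le\xi\max|\varphi|.$$

*(E3) For every type $\omega$ and every $v\in\mathbb R^{d_2}$ with zero sum,*

$$\frac1{n^2d_1}\sum_{i:\,\omega_i=\omega}\ \sum_{j,j'\sim i}(v_j-v_{j'})^2\ge(\pi(\omega)-\xi)\|v\|^2.$$

*(E4) The matrix $G=M_0^\top M_0$ satisfies $\|G-M_\star^\top M_\star-\eta I\|_{\rm op}\le\xi$, where $\eta=(1-p)(1+\sigma^2)/n$.*

*(E5) For all disjoint column sets $J,J'$, the number of observations in $N(J)\times J'$ is at most $2p|N(J)||J'|+20(|J|+|J'|)\log d_1$.*

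*(E6) $\|L\|_\Omega^2=(1+O(\delta))\|L\|_{\rm F}^2$ for all $L\in\mathcal T$.*

*In particular, each row has at most $(1+\delta)n\le2n$ observations, and each column has at most $2pd_1$.*

*Proof.* By Chernoff's bound, a given count is clipped with probability at most $2e^{-\delta^2n/6}=2d_1^{-24}$. A type of mass below $d_1^{-6}$ occurs with probability at most $4n^2d_1^{-5}$. This gives (E1).

For (E2), it suffices to treat the indicators of the at most $2n^2$ types. Given the counts of row $i$, entry $(i,j)$ is observed with probability $2pN_i^{b_j}/n$. The means are therefore as stated, up to $O(d_1^{-20})$ from clipping. Apply Bernstein's inequality in dimension one and take a union bound.

For (E3), retain only rows with unclipped counts. Relative to $\|v\|^2$, each row contributes a positive semidefinite form of norm at most $4/(pd_1)$, and the mean of the sum has norm at most $2$. Given unclipped counts, two distinct columns are both observed with probability at least $p^2/2$. Since $\sum_{j,j'}(v_j-v_{j'})^2=2d_2^2\|v\|^2$, the mean is at least $(\pi(\omega)-4d_1^{-24})\|v\|^2$. Apply matrix Bernstein to each type.

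For (E4), direct calculation gives $\mathbb EG=M_\star^\top M_\star+\eta I$. An unclipped row contributes a matrix of norm at most $8/(pd_1)$. Discarding the other rows changes the mean by $O(d_1^{-20})$, so matrix Bernstein applies again.

For (E5), condition on the columns in $J$. The count is then binomial with mean $\bar N=p|N(J)||J'|$, and it exceeds $2\bar N+t$ with probability at most $e^{-t}$. Take a union bound over $J,J'$.

Finally, (E6) is the tangent-space isometry. ∎

**Lemma 8.** *Let $1\le\Lambda\le\kappa^C$ and $\epsilon>0$. Suppose that $\psi\in[0,\infty)^{d_2}$ satisfies $\|\psi\|\le\epsilon$ and, whenever $|J|\le d_2/\Lambda$,*

$$\sum_{j\in J}\psi_j^2\le|J|\epsilon^2+\frac\Lambda{pd_1}\sum_{i\in N(J)}\ \sum_{j\sim i,\,j\notin J}\psi_j^2. \tag{17}$$

*Then $\max_j\psi_j\le(4n\Lambda)^{l_0+1}\epsilon$, where $l_0=\lceil2/\alpha\rceil$.*

*Proof.* For $0\le l\le l_0$, put $\theta_l=(4n\Lambda)^{l_0+1-l}\epsilon$ and $J_l=\{j:\psi_j>\theta_l\}$. Markov's inequality gives $|J_l|\le d_2/(4n\Lambda)^2$.

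For $l<l_0$, let $A_l$ count the observations in $N(J_l)\times(J_{l+1}\setminus J_l)$. The rows in $N(J_l)$ contain at most $4npd_1|J_l|$ observations in total. Thus (17) implies

$$|J_l|\theta_l^2\le|J_l|\epsilon^2+4n\Lambda|J_l|\theta_{l+1}^2+\frac{\Lambda A_l}{pd_1}\theta_l^2,$$

and hence $A_l\ge pd_1|J_l|/(2\Lambda)$. On the other hand, (E5) gives

$$A_l\le\frac{pd_1|J_l|}{4\Lambda}+20|J_{l+1}|\log d_1.$$

Therefore

$$|J_{l+1}|\ge\frac{pd_1|J_l|}{80\Lambda\log d_1}\ge d_1^{\alpha/2}|J_l|.$$

If $J_0$ were nonempty, we would obtain $|J_{l_0}|\ge d_1>d_2$, which is impossible. ∎

## Appendix C. Proofs of Lemmas in Theorem 1

### A. Proof of Lemma 1

Consider states within $o(1)$ of $(x_1,z_1,x_2,z_2)=(1,1,0,0)$. In a direction $(\dot x,\dot z)$, the second derivatives of the data term and of the penalty are

$$\mathbb E\big[(Z\dot x+\dot Zx)^\top H(Z\dot x+\dot Zx)\big]+2\sum_\nu\dot z_\nu\langle\rho_\nu,\dot x_\nu\rangle$$

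and

$$\lambda\sum_\nu\Big[(\langle x_\nu,\dot x_\nu\rangle-z_\nu\dot z_\nu)^2+\tfrac12\beta_\nu(\|\dot x_\nu\|^2-\dot z_\nu^2)\Big].$$

So $\nabla^2\mathcal L\preceq(2+2\lambda+o(1))I$ at these states.

We prove (11) by induction. Its second inequality at step $k$ gives $\|\nabla\mathcal L_k\|=O(\tau)$. The Hessian bound then holds along the next step, which gives the first inequality.

It follows that $\|e\|\le C\sqrt{\mathcal L_0}\le C\tau$ at step $k+1$. We also have $|\beta_\nu|\le C\tau$. For $\lambda=1$, this follows from $\mathcal L\le\mathcal L_0$. For $\lambda=0$, it follows by summing

$$|\beta_\nu^+-\beta_\nu|\le s^2\|\nabla\mathcal L\|^2 \tag{18}$$

and using the descent inequality.

Thus $|z_\nu|\|x_\nu\|=\|m_\nu\|+O(\tau)$ and $\|x_\nu\|^2-z_\nu^2=O(\tau)$. Since $z_1$ remains positive, the second inequality of (11) follows at step $k+1$. Its constant does not depend on the constant in the induction hypothesis.

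For (12), note that the gradients of the data term and the penalty are orthogonal. Hence

$$\|\nabla\mathcal L\|^2=\sum_\nu\Big[z_\nu^2\|\rho_\nu\|^2+\langle\rho_\nu,x_\nu\rangle^2+\tfrac\lambda4\beta_\nu^2(\|x_\nu\|^2+z_\nu^2)\Big]. \tag{19}$$

We claim that $\|\nabla\mathcal L\|^2\ge c\mathcal L^{3/2}$ whenever $\mathcal L\ge C\sigma^2$, for a large enough $C$. If the penalty is at least $\mathcal L/2$, use $\|x_\nu\|^2+z_\nu^2\ge|\beta_\nu|$ in (19). Otherwise $\|e\|^2\asymp\mathcal L$, and there are two cases.

- If $\|e_1\|\ge\|e_2\|$, then $z_1^2\|\rho_1\|^2\ge c\mathcal L$.
- If $\|e_2\|>\|e_1\|$, then $A:=|z_2|q\asymp\sqrt{\mathcal L}$ and $\|\rho_2-z_2x_2\|\le\sigma+\delta\|e\|\le A/2$. The terms with $\nu=2$ in (19) sum to at least $A^2S/4\ge A^3/2$.

This proves the claim. While $\mathcal L_k\ge C\sigma^2$, the descent inequality gives $\mathcal L_{k+1}^{-1/2}\ge\mathcal L_k^{-1/2}+cs_k$. Since $\mathcal L_k$ is non-increasing, (12) follows. ∎

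### B. Proof of Lemma 2

Write $z=z_2$, $\beta=\beta_2$ and $\hat x=x_2/q$. Decompose $\rho_2=\rho^\parallel+\rho^\perp$ along and orthogonally to $x_2$. Since $\rho_2=zx_2-\sigma a+((H-I)e)_2$,

$$\|\rho^\perp\|\le\sigma+\delta\|e\|. \tag{20}$$

Expanding (8) gives the exact identity

$$\beta^+=(1-s^2\|\rho^\parallel\|^2)\beta+s^2z^2\|\rho^\perp\|^2. \tag{21}$$

In particular, $\beta\ge0$ and $|z|\le q$ throughout.

**Before $k_1$.** From $x_2^+=x_2-sz\rho_2$ and $\|\rho_2\|=o(1)$, we obtain

$$q^+\ge q(1-s\|\rho_2\|),\qquad\|\hat x^+-\hat x\|\le2s\|\rho^\perp\|. \tag{22}$$

Initially, $\hat x$ is within $C\sigma/\tau=o(1)$ of $\hat g=g/\|g\|$, which is orthogonal to $a$. By (13), (20) and (22), all $k\le k_1$ satisfy

$$q\ge\kappa^{-C},\qquad|\langle a,\hat x\rangle|\le2\sigma t_k+C\delta\log\kappa+o(1)\le0.2+o(1).$$

This finishes the proof if $k_1>K$. Assume from now on that $k_1\le K$. Then $\kappa/10\le K\le\kappa^2/(10n^2)$, so $\sigma\le\tau^4$.

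**Creation of the imbalance.** Let $\mathcal I=\{k:t_k<c_2/\tau\}$ for a small constant $c_2$. These indices precede $k_1$, and their step sizes sum to a value in $[c_2/\tau,\,c_2/\tau+1]$.

Each step changes $z$ by at most $Cs\tau^{3/2}$. For small $c_2$, it follows that $z^2\asymp zq\asymp\tau$ on $\mathcal I$. Also, (20) and (22) give $\|\hat x-\hat g\|\le C\delta$ on $\mathcal I$.

Eliminating $e_1$ from $\rho=He$ gives $\rho_2=(h-g^2/h)e_2+(g/h)\rho_1$. On $\mathcal I$ we therefore have, in $L^2(\pi)$,

$$\rho_2=zq\,\hat x+zq\,(h-1)\hat g+(g/h)\rho_1+O(\tau\delta^2+\sigma).$$

By (7), $(h-1)\hat g$ is at distance at least $c\tau$ from the line spanned by $\hat g$. Replacing this line by that of $\hat x$ changes the distance by $O(\delta^2)=o(\tau)$. Thus

$$\|\rho^\perp\|^2\ge c\tau^4-C\delta^2\|\rho_1\|^2\qquad\text{on }\mathcal I.$$

By (11) and (19), $\sum_ks_k\|\rho_1\|^2\le C\tau^2$. Consequently,

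$$\sum_{k\in\mathcal I}s_kz^2\|\rho^\perp\|^2\ge c\tau(c\tau^3-C\delta^2\tau^2)\ge c\tau^4.$$

Monotonicity of the schedule gives $s_k\ge s_{k_1}$ on $\mathcal I$. By (13), the product of the factors $1-s_k^2\|\rho^\parallel\|^2$ over $k<K$ is $1-o(1)$. Hence (21) yields $\beta\ge cs_{k_1}/n^2$ for $k_1\le k\le K$.

**The plateau.** By (12), $\mathcal L_k\le C\sigma^2$ for $k\ge k_1$. Now $s_k\le s_{k_1}$, so Cauchy–Schwarz and (11) give

$$\sum_{k_1\le k<K}s_k\|\nabla\mathcal L_k\|\le C\sigma\sqrt{Ks_{k_1}}\le\frac{C\sqrt{c_1s_{k_1}}}{n}.$$

For small $c_1$, this is at most one twentieth of the value of $q$ at $k_1$. During the plateau, $q$ therefore decreases by at most this fraction, and $\hat x$ moves by at most $0.1$. All the assertions follow. ∎

### C. Proof of Lemma 3

**Imbalance under warm-up.** In case (c), $s_k\le\sigma(1+t_k)$. Group the indices according to $2^l\le1+t_k<2^{l+1}$ for $2^l\le\kappa$, and put all later indices in one final group. Applying (11), (12) and (18) within each group gives, for all $k$,

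$$|\beta_2|\le C\sum_{2^l\le\kappa}\sigma2^l\big(\sigma^2+\min\{\tau^2,4^{-l}\}\big)+C\sigma^2\le C\sigma\tau. \tag{23}$$

**Alignment.** As is standard for the balanced objective [2], stack the factors as $W=(x_2,z_2)$, so that $\|W\|^2=S$. Define the symmetric operator $\mathcal A(x,z)=(za,\langle a,x\rangle)$. In both cases, (8) becomes a perturbed power iteration:

$$W^+=(1-sS/2)W+s\sigma\mathcal AW+s\mathcal E,$$

$$\|\mathcal E\|\le\epsilon_k\|W\|,\qquad\epsilon_k=C\delta\Big(\sigma+\frac1{1+t_k}\Big).$$

The error comes from $(H-I)e$ and, in case (c), from the absent penalty gradient, which (23) controls. We have

$$\sum_{t_k\le\kappa}s_k\epsilon_k=o(1),\qquad\epsilon_k=o(\sigma)\ \text{ for }t_k>\kappa. \tag{24}$$

The unit vector $W_\star=(a,1)/\sqrt2$ is an eigenvector of $\mathcal A$ with eigenvalue $1$. The other eigenvalues are $0$ and $-1$.

Put $P=\langle W,W_\star\rangle$ and $\theta=\|W-PW_\star\|/P$. Initially $z_2=q$ and $\langle a,x_2\rangle>0$, so $P\ge\|W\|/2$ and $\theta\le\sqrt3$. While $\theta\le2$, we have $S\le5P^2$ and

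$$\theta^+\le(1-s\sigma/2)\theta+Cs\epsilon_k,\qquad P^+\ge P\big(1+s(\sigma-\tfrac52P^2-C\epsilon_k)\big).$$

By (24) and induction, $P$ stays positive and $\theta\le\sqrt3e^{-\sigma t_k/2}+o(1)$ for all $k$.

Initially $P^2\asymp\tau\gg\sigma$, and a single step multiplies $P$ by at least $1-o(1)$. On any stretch where $P^2\le\sigma/5$, the multipliers are at least $1+s\sigma/2-Cs\epsilon_k$. Their product is at least $1-o(1)$ by (24). Hence $P^2\ge\sigma/6$ always.

**Convergence.** For $t_k\ge4\kappa$ we have $\theta\le1/2$, and so $z_2\ge P(1-\theta)/\sqrt2\ge c\sqrt\sigma$. Then (19) gives $\|\nabla\mathcal L\|^2\ge c\sigma\mathcal L$. Together with (11) and (12), this yields

$$\mathcal L_k\le C\sigma^2e^{-c\sigma t_k}\qquad(t_k\ge4\kappa).$$

Combining this with (13) proves the bound on $\sum_ks_k\sqrt{\mathcal L_k}$. Since $\|\nabla\mathcal L\|\le C\sqrt{\mathcal L}$, it also proves convergence at the stated rate. In the limit, $z_2q=\sigma$ and $|q^2-z_2^2|\le C\sigma\tau$, so $z_2^2=(1+o(1))\sigma$. ∎

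### D. Proof of Lemma 4

**The lifted sequence.** Pointwise in the type,

$$x^+=\big(I-sZHZ-\tfrac{\lambda s}2{\rm diag}(\beta_1,\beta_2)\big)x+sZHm.$$

Here $\|I-sZHZ\|_{\rm op}\le1$. In case (b), Lemma 3 gives $\sum_ks_k|\beta_\nu|\le C\log\kappa$. Hence $|x|\le\kappa^C$ for all types and all $k\le K$. The claim on the imbalance follows from (E2) and (10).

The lifted residual is $\bar R_{ij}=(e_1+b_je_2)(\omega_i)$. By (E1) and the definition of $H$,

$$\frac1n\sum_{j\sim i}\bar R_{ij}\binom1{b_j}=\rho(\omega_i),\qquad w^{b}(e_1+be_2)=\rho_1+b\rho_2\quad(b=\pm1). \tag{25}$$

So the data gradient at row $i$ is exactly $Z\rho(\omega_i)$. By (E2) and (10), the data gradient at column $j$ is

$$\big(\langle\rho_1,x_1\rangle,\ b_j\langle\rho_2,x_2\rangle\big)+O(\xi).$$

Comparing (6) with (8) proves the last claim of the lemma.

**Initialization.** Fix $\nu$. Let $\phi=\mathbf 1$ if $\nu=1$, and $\phi=b$ if $\nu=2$. Let $\hat\tau^2$ be the $\nu$-th largest eigenvalue of $G$, with eigenvector $\hat\phi$ normalized by $\|\hat\phi\|=1$.

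The matrix $M_\star^\top M_\star+\eta I$ has eigenvalues $1+\eta$, $\sigma^2+\eta$ and $\eta$. By (E4) and the Weyl and Davis–Kahan inequalities, $\hat\tau^2$ is within $\xi$ of the corresponding eigenvalue, and $\|\hat\phi-\phi\|\le\xi$ for a suitable sign.

By (E2) and parity,

$$(G\phi)_j=\frac1{pd_1}\sum_{i\sim j}m_{ij}\,(Hm)_\nu(\omega_i)=\tau_\nu^2\phi_j+O(\xi).$$

In particular, $\hat\tau^2=\tau_\nu^2+O(\xi)$. Thus $\Delta=\hat\phi-\phi$ satisfies $(\hat\tau^2I-G)\Delta=O(\xi)$ entrywise. Restricting to a column set $J$ gives

$$(\hat\tau^2I-G_{JJ})\Delta_J=G_{JJ^c}\Delta_{J^c}+O(\xi).$$

By (E4), $\|G_{JJ}-\eta I\|_{\rm op}\le2|J|/d_2+\xi$. If $|J|\le\sigma^2d_2/8$, the matrix on the left therefore has an inverse of norm at most $2\kappa^2$.

Only rows in $N(J)$ contribute to $G_{JJ^c}$. Using $\|M_0\|_{\rm op}\le2$ and Cauchy–Schwarz within each row, we obtain

$$|G_{JJ^c}\Delta_{J^c}|^2\le\frac C{pd_1}\sum_{i\in N(J)}\ \sum_{j\sim i,\,j\notin J}\Delta_j^2.$$

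Lemma 8, with $\Lambda=C\kappa^4$, gives $\max_j|\Delta_j|\le\xi$.

Finally, the $\nu$-th coordinates of the rescaled rows of $Y_0$ and $X_0$ are

$$\hat\tau^{1/2}\hat\phi_j\qquad\text{and}\qquad\hat\tau^{-1/2}\,\frac1n\sum_{j\sim i}m_{ij}\hat\phi_j.$$

They agree with the lift of (9) up to $\xi$. ∎

### E. Proof of Lemma 5

By the degree bounds, moving a distance $\vartheta$ from $\bar F_k$ in $\|\cdot\|_\infty$ changes the Hessian by at most $\kappa^C\vartheta\le\kappa^{-2}$ in operator norm. It therefore suffices to work at $\bar F_k$.

The Hessian form of $f$ there is $\mathcal Q_1+\mathcal Q_2$, where

$$\mathcal Q_1=\frac1{nd_1}\sum_{(i,j)\in\Omega}(\dot x_i\cdot\bar y_j+\bar x_i\cdot\dot y_j)^2,\qquad\mathcal Q_2=\frac2{nd_1}\sum_{(i,j)\in\Omega}\bar R_{ij}\,\dot x_i\cdot\dot y_j.$$

By (E2) and (11), for every column $j$,

$$\frac1{pd_1}\sum_{i\sim j}|\bar x_i|^2=1+o(1),\qquad\frac1{pd_1}\sum_{i\sim j}\bar R_{ij}^2\le C\mathcal L_k+\xi.$$

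Also, $|\bar y_j|=1+o(1)$. Cauchy–Schwarz gives

$$0\le\mathcal Q_1\le(2+o(1))\|\dot F\|^2,\qquad|\mathcal Q_2|\le C\big(\sqrt{\mathcal L_k}+\kappa^{-2}\big)\|\dot x\|\|\dot y\|. \tag{26}$$

For $\lambda=1$, the penalty adds

$$\tfrac14\|\dot B\|_{\rm F}^2+\tfrac12\langle B,\dot X^\top\dot X-\dot Y^\top\dot Y\rangle.$$

The first term lies between $0$ and $(2+o(1))\|\dot F\|^2$. The second is at most $C(\sqrt{\mathcal L_k}+\xi)\|\dot F\|^2$ in absolute value.

In all three cases, therefore, $s_k\nabla^2f_\lambda\preceq2I$, and we may take $\chi_k=Cs_k\sqrt{\mathcal L_k}+C\kappa^{-2}$. By Lemma 3 and (13), this suffices in cases (b) and (c), and for $k<k_1$ in case (a).

On the plateau $k_1\le k<K$, we need a sharper lower bound on the Hessian. Write $\dot y_j=\zeta+\tilde y_j$, where $\sum_j\tilde y_j=0$. The expression squared in $\mathcal Q_1$ equals

$$A_i+\bar x_i\cdot\tilde y_j+z_2b_j\dot x_{i2},$$

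where $A_i$ does not depend on $j$. We use $(u+v)^2\ge u^2/2-v^2$ and

$$\sum_{j\sim i}(A_i+v_j)^2\ge\frac1{4n}\sum_{j,j'\sim i}(v_j-v_{j'})^2.$$

Apply (E3) for each type with $v_j=x(\omega)\cdot\tilde y_j$. By (10) and (11), $\mathbb E[xx^\top]\succeq q^2I$. Since $q\ge\kappa^{-C}$, we obtain

$$\mathcal Q_1\ge\frac{q^2}{16}\|\tilde y\|^2-2z_2^2\|\dot x\|^2.$$

For $\mathcal Q_2$, use (25) on the part containing $\zeta$ and (26) on the rest:

$$\mathcal Q_2\ge-C(\|\rho_1\|+\kappa^{-2})\|\dot F\|^2-C\sigma\|\dot x\|\|\tilde y\|.$$

On the plateau, $|z_2|q\le\|e_2\|+\sigma\le C\sigma$. Completing the square in $\|\tilde y\|$ shows that we may take

$$\chi_k=Cs_k\Big(\frac{\sigma^2}{q^2}+\|\nabla\mathcal L_k\|\Big)+C\kappa^{-2}.$$

By Lemma 2 and $s_k\le s_{k_1}$, these terms sum to at most $C(K\sigma^2n^2+1)\le C$. ∎

### F. Proof of Lemma 6

The point $\bar F_\infty=(X_\infty,Y_\infty)$ is the exact factorization

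$$X_\infty=[u_1/z_1,\ \sigma u_2/z_2],\qquad Y_\infty=[z_1v_1,\ z_2v_2].$$

Both factors have smallest singular value of order $\sqrt\sigma$. On $\mathcal B$, all rescaled rows have length $1+o(1)$, and all residuals and $B$ are $o(1)$. The calculation in the proof of Lemma 5 gives $\nabla^2f_\lambda\preceq5I$. Cauchy–Schwarz in (6) gives $\|\nabla f_\lambda\|^2\le Cf_\lambda$.

We next prove the remaining claims for $f$. Put $Q=(V^\top Y)^{-1}V^\top Y_\infty=I+O(\kappa^{-5/2})$. Replacing $(X,Y)$ by $(XQ^{-\top},YQ)$ preserves the product and changes $\|\nabla f\|$ by a factor $1+o(1)$. After this replacement, $\Delta=F-\bar F_\infty$ satisfies $V^\top\Delta_Y=0$ and $\|\Delta\|_\infty\le C\kappa^{-5/2}$.

Write $XY^\top-M_\star=L+L'$, where

$$L=\Delta_XY_\infty^\top+X_\infty\Delta_Y^\top\in\mathcal T,\qquad L'=\Delta_X\Delta_Y^\top.$$

The two terms of $L$ are orthogonal, so $\|L\|_{\rm F}\ge c\sqrt\sigma\|\Delta\|$. The degree bounds give

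$$\|L'\|_\Omega+\|L'\|_{\rm F}\le C\|\Delta\|_\infty\|\Delta\|=o(\|L\|_{\rm F}).$$

By (E6), it follows that $f\asymp\|L\|_{\rm F}^2\asymp\|XY^\top-M_\star\|_{\rm F}^2$. Moreover,

$$\langle\nabla f,\Delta\rangle=\langle L+L',L+2L'\rangle_\Omega\ge c\|L\|_{\rm F}^2.$$

Hence $\|\nabla f\|^2\ge c\sigma f$.

Finally, return to the original point $(X,Y)$. The penalty gradient $\frac12(XB,-YB)$ is orthogonal to $\nabla f$ and has squared norm at least $c\sigma\|B\|_{\rm F}^2$. Therefore $\|\nabla f_\lambda\|^2\ge c\sigma f_\lambda$. ∎
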